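# ON PRICE ADJUSTMENT SCHEMES THAT USE THE STOCK AS MEMORY

Claude

*Autonomous unpublished manuscript*

The paper asks how much a marketeer who can always see the date and his stock must remember in order to learn the market clearing price. Excess demand is linear with known slope and Gaussian noise, the criterion is quadratic, and the clearing price has a bounded, symmetric, unimodal prior density with finite variance. Every scheme with $M$ memory states is shown to lose asymptotically at least $C(T/M^2)^{1/3}+C'\ln T$ in $T$ periods, with explicit constants. The bound is attained for every such prior when $M=1$, and uniformly in $M$ when the prior is uniform. Among rules that use only the date and the stock, linear rules are asymptotically optimal if and only if the prior is normal.

## 1. Introduction

Consider a marketeer who posts prices $p_0,\dots,p_{T-1}$ for one commodity and meets the excess demand
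$$x_t=-\alpha p_t+\beta+\xi_t$$
from his stock, so that $S_{t+1}=S_t-x_t$. He does not know the clearing price $\theta=\beta/\alpha$.

Aoki [1] argued that Bayesian pricing in this market can be replaced, for large $t$, by the stochastic approximation equation $p_{t+1}=p_t+x_t/\alpha t$ and a term that adjusts the stock. The marketeer then needs to remember only his last price. We ask how much further this simplification can go. The stock is itself a sum of past observations, so one might hope to learn $\theta$ from the stock and remember little or nothing else.

We assume that $\alpha>0$ is known and that the $\xi_t$ are independent $N(0,\sigma^2)$ variables, independent of $\theta$, with $\sigma$ known. The prior density $f$ of $\theta$ is bounded, symmetric and unimodal, with finite variance. Prices and stocks may be any real numbers, and $S_0$ equals the desired terminal stock $S^*$. The loss is
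$$L=E\Big[\sum_{t=0}^{T-1}x_t^2+\nu(S_T-S^*)^2\Big]-\sigma^2T,$$
with $\nu\ge0$ fixed. For $\nu=1/\lambda$ this is, up to constants, the criterion of Section 4 of [1]. Put $j=2$ if $\nu>0$ and $j=1$ if $\nu=0$.

An *$M$-state scheme* keeps a register $m_t\in\{1,\dots,M\}$, with $m_0=1$, and sets
$$p_t=g_t(S_t,m_t),\qquad m_{t+1}=b_t(S_t,m_t,x_t).$$
The Borel functions $g_t,b_t$ are arbitrary and may depend on $T$. Let $L^*(T,M)$ be the infimum of $L$ over these schemes. Define
$$K=\inf_\phi\ \big(E\phi(\theta)^2\big)^{1/2}\,E\big[1/\phi'(\theta)\big],\tag{1.1}$$
where $\phi$ ranges over the increasing bi-Lipschitz maps of the line, and
$$\Lambda(T,M)=\sigma^2\Big[\,3\Big(\frac{j\pi\alpha K}{4\sigma M}\Big)^{2/3}T^{1/3}+j\ln T\Big].\tag{1.2}$$

Section 2 collects known facts. In Section 3 we show that $L^*\ge(1-o(1))\Lambda$, uniformly in $M$. In Section 4 we construct schemes that attain this bound when $M=1$ or $f$ is uniform. Their price is a fixed function of the stock divided by a market depth, and the depth follows a cycloid in time.

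The logarithmic cost of learning with unrestricted memory is classical; see Lai and Robbins [2]. Inference with finite memory goes back to Cover [3] and is surveyed in [4]. There the register is the only memory. Here the stock is a second memory, which is noisy and costly to change, so the problem is of Witsenhausen's type [5]. Information inequalities have determined the optimal cost of some such problems to within a constant factor [6]. Pricing from inventory, with known demand, is studied in [7]. For the present problem we know of no earlier lower bound beyond the logarithmic one.

## 2. Normalization and Known Facts

Measure quantities in units of $\sigma$, and prices in units of $\sigma/\alpha$ from the center of the prior. Since $K$ scales as a price, we may assume from now on that $\alpha=\sigma=1$ and that $f$ is even. Put
$$X_t=S^*-S_t,\quad u_t=\theta-p_t,\quad c_t=Eu_t^2,\quad V_t=EX_t^2,\quad n=(T/M^2)^{1/3}.$$
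Then
$$X_0=0,\qquad X_{t+1}=X_t+u_t+\xi_t,\qquad L=\sum_{t<T}c_t+\nu V_T.$$
Only schemes with $L<\infty$ need be considered. We write $\|\cdot\|$ for the $L^2$ norm and $h$ for differential entropy.

The first two facts hold without any restriction on memory.

**Fact 1** (cf. Rissanen [8]). $\sum_{t<s}c_t\ge\ln s-O(1)$.

*Proof.* The mutual information between $\theta$ and $(x_0,\dots,x_{s-1})$ is the entropy of these observations less that of the noises. It is therefore at most $\frac12\sum\ln(1+c_t)\le\frac12\sum c_t$. The average of the $x_t+p_t$ estimates $\theta$ with error variance $1/s$, so the information is at least $h(\theta)-\frac12\ln(2\pi e/s)$. ∎

**Fact 2.** If $\nu>0$, then $\sum_{t=T-s}^{T-1}c_t+\nu V_T\ge\ln s-O(1)$.

*Proof.* This is the usual linear-quadratic recursion. Completing the square gives $c_t+V_{t+1}/a\ge V_t/(a+1)+1/a$. Apply it backward with $a=1/\nu,\ 1/\nu+1,\dots$. ∎

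**Fact 3** (Stam [9]). A smooth density $\rho$ with finite variance and Fisher information $I=\int\rho'^2/\rho$ has entropy at least $\frac12\ln(2\pi e/I)$.

By Jensen's inequality the same bound holds for a conditional entropy, with $I$ the mean Fisher information of the conditional density.

**Fact 4** (Hodges–Lehmann [10]). Every density satisfies $(\int y^2\rho)^{1/2}\int\rho^2\ge3/(5\sqrt5)$, with equality for $\rho=\frac34(1-y^2)_+$.

If $\rho$ is the density of $\phi(\theta)$, then $E[1/\phi']\ge\int\rho^2/\sup f$, with equality when $f$ is uniform. Hence $K>0$.

## 3. A Lower Bound for All Schemes

The exponent $1/3$ has a simple explanation. Under the rule $p_t=X_t/\tau$, the stock must move by $\tau\theta$ before the market clears, which costs at least of order $\tau^2/T$. Noise in the stock disturbs the price, which costs of order $T/\tau$. The two costs balance at $\tau=T^{2/3}$. We show that no nonlinear coding of information in the stock avoids this conflict.

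**Proposition 1.** Under the assumptions of Section 1,
$$\liminf_{T\to\infty}\ \inf_{M\ge1}\ L^*(T,M)/\Lambda(T,M)\ \ge\ 1.$$

*Proof.* For $t\ge1$ define
$$A_t=Eu_tX_t,\qquad D_t=E\big(\theta-E(\theta|X_t,m_t)\big)^2,\qquad h_t=h(X_t|\theta),\qquad r_t=(V_t+T)^{1/2}.$$
The conditional density of $X_t$ given $\theta$ has logarithmic derivative $-E(\xi_{t-1}|\theta,X_t)$. Its mean Fisher information is thus $I_t=\|E(\xi_{t-1}|\theta,X_t)\|^2\le1$.

Fix $0<\varepsilon<K$ and put $k=(K-\varepsilon)/M$. Appendix 1 shows that for all large $T$, all $M$, all schemes and $1\le t<T$,
$$c_t\ge A_t^2/V_t+D_t,\tag{3.1}$$
$$c_t+h_{t+1}-h_t\ge(A_t+c_t+\tfrac12)^2/V_{t+1}+\tfrac14I_{t+1},\tag{3.2}$$
$$D_t+\tfrac14(I_t+1/T)\ge k/r_t.\tag{3.3}$$

Take any sequence of schemes with $T\to\infty$, where $M$ may vary with $T$. Put $B=n+\ln T$, which has the same order as $\Lambda$. We may suppose that $L=O(B)$. Then, for all $t<t'$,
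$$\|X_{t'}-X_t\|\le\sqrt{t'-t}\,(\sqrt L+1)=O\big(\sqrt{(t'-t)B}\big).\tag{3.4}$$

*Choice of a middle interval.* By (3.4), $h_t\le\frac12\ln(2\pi eV_t)\le\frac12\ln T+O(\ln B)$. Also $h_1\ge0$. Summing (3.2) gives $\sum I_t=O(B)$.

Let $s=\lfloor T/B\rfloor$. Some $t_1\in[s,2s]$ has $I_{t_1}=O(B^2/T)$, and then $h_{t_1}\ge\frac12\ln T-O(\ln B)$ by Fact 3. Let $t_2=T-s$ if $\nu>0$, and $t_2=T$ otherwise. Thus
$$h_{t_2}-h_{t_1}\le O(\ln B).$$
By (3.4), $r_{t_1}=O(\sqrt T)$. If $\nu>0$, then $V_T=O(B)$, so $r_{t_2}=O(\sqrt T)$ as well. With $R=\sum_{t_1\le t<t_2}c_t$, Facts 1 and 2 give
$$L\ge R+j\ln T-O(\ln B).\tag{3.5}$$

*Reduction to a deterministic problem.* We have $r_{t+1}^2-r_t^2=2A_t+c_t+1$. Average (3.1) and (3.2), and use $a^2/V+b^2/V'\ge(a+b)^2/(V+V')$. This gives
$$c_t+\tfrac12(h_{t+1}-h_t)\ge y_t^2+\tfrac12D_t+\tfrac18I_{t+1},\qquad y_t=\frac{r_{t+1}^2-r_t^2-\frac12}{\sqrt{2(r_t^2+r_{t+1}^2)}}.$$
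Summing, and using $I_{t_1}\le1$ and (3.3),
$$\sum_{t_1\le t<t_2}\Big(y_t^2+\frac k{2r_t}\Big)\le R+O(\ln B).$$
By (3.4), $|r_{t+1}-r_t|=O(\sqrt B)=o(r_t)$ uniformly in $t$. Hence $|r_{t+1}-r_t|\le(1+o(1))|y_t|+1/(4\sqrt T)$. Interpolate $r_t$ linearly on $[t_1,t_2]$, and put $\mathcal E=\int\dot r^2dt$ and $\Sigma=\int dt/r$. Minkowski's inequality now gives
$$\mathcal E+k\Sigma/2\le R+o(B).\tag{3.6}$$

*Minimization.* The left side of (3.6) is the action of radial Kepler motion, whose minimum is classical [11]. We bound it directly. Regard $\sqrt r$ as a function of the new time $\int dt/r\in[0,\Sigma]$. Its square has integral $t_2-t_1$, and the square of its derivative has integral $\mathcal E/4$.

If $j=2$, subtract from $\sqrt r$ the linear function with the same end values. If $j=1$, subtract its initial value. The subtracted function is $O(T^{1/4})$, so Wirtinger's inequality gives
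$$\sqrt{t_2-t_1}\le\frac{\Sigma\sqrt{\mathcal E}}{j\pi}+O(\Sigma^{1/2}T^{1/4}).$$
Multiply by $k$. Since $k\Sigma=O(B)$ and $k\sqrt T=O(B^{3/2})$, the error term becomes $O(B^{5/4})$. The inequality of the arithmetic and geometric means gives $k\Sigma\sqrt{\mathcal E}\le4[(\mathcal E+k\Sigma/2)/3]^{3/2}$. As $t_2-t_1\sim T$, we obtain from (3.6)
$$R\ge3(j\pi k/4)^{2/3}T^{1/3}-o(B).$$
Insert this in (3.5) and let $\varepsilon\to0$. ∎

## 4. Schemes Which Attain the Bound

Define the cycloid $\gamma$ on $[0,1]$ by
$$\gamma(s)=1-\cos\eta,\qquad s=(\eta-\sin\eta)/(j\pi),\qquad0\le\eta\le j\pi.$$
It is a whole arch when $\nu>0$ and half an arch when $\nu=0$. Direct integration gives
$$\int_0^1\gamma'^2\,ds=j^2\pi^2,\qquad\int_0^1ds/\gamma=1.\tag{4.1}$$
Near $0$ we have $\gamma\asymp s^{2/3}$ and $\gamma'\asymp s^{-1/3}$. When $j=2$, $\gamma(1-s)=\gamma(s)$.

Fix $\phi$ as in (1.1), with inverse $G$. Put $t_*=\lceil\sqrt n\,M^2\rceil$. Let $t^*=T-t_*$ if $\nu>0$, and $t^*=T$ otherwise. The scheme has three stages.

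1. For $t<t_*$, the marketeer finds a reference price $q$, which then stays in the register. If $M=1$, he simply posts $q=0$. Otherwise he runs the rounded stochastic approximation of Appendix 2.
2. For $t_*\le t<t^*$, he posts
$$p_t=q+\frac1M\,G\Big(\frac{MX_t}{\tau_t}\Big),\qquad\tau_t=\frac Tn\,\gamma\Big(\frac tT\Big).\tag{4.2}$$
3. For $t^*\le t<T$, he posts $p_t=q+X_t/(T-t)$.

**Proposition 2.** Under the assumptions of Section 1, $L^*(T,1)/\Lambda(T,1)\to1$ as $T\to\infty$. If $f$ is uniform, then $L^*(T,M)/\Lambda(T,M)\to1$ uniformly in $M\ge1$.

*Proof.* Only the upper bounds remain. Replacing $M$ by $\min(M,\lfloor\sqrt T/\ln T\rfloor)$ changes $\Lambda$ by $o(\ln T)$, so we may assume that $n\to\infty$. For any $\varepsilon>0$, Lemmas 4–6 of Appendix 2 give
$$L\le n\Big(j^2\pi^2E\phi(\theta)^2+\tfrac12E[1/\phi'(\theta)]+o(1)\Big)+\big((1+2\varepsilon)^2+j-1\big)\ln T.$$
Minimize the coefficient of $n$ first over positive multiples of $\phi$, and then over $\phi$. Its infimum is $3(j\pi K/4)^{2/3}$. ∎

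For the uniform prior on an interval of length $\ell$, Fact 4 gives $K=3\ell/(5\sqrt5)$. The extremal price curve is, up to a rescaling of its argument, the cubic $G(y)=\ell(3y-y^3)/4$, $|y|\le1$. It is approximated by admissible curves as at the end of the proof of Lemma 2.

The next statement is read off from (1.2).

**Corollary 1.** Let $f$ be uniform. A loss $O(\ln T)$ is attainable if and only if $M(\ln T)^{3/2}/\sqrt T$ stays bounded away from zero. The optimal loss with unrestricted memory, $(j+o(1))\sigma^2\ln T$, is attainable if and only if this ratio tends to infinity.

**Corollary 2.** Let $M=1$. Among the priors of Section 1, rules of the form $p_t=a_t+b_tS_t$ attain $(1+o(1))L^*$ if and only if $f$ is normal.

*Proof.* Let $v^2=E\theta^2$. Taking $\phi(\theta)=\theta$ shows that $K\le v$. If $f$ is normal, then
$$1/E[1/\phi']\le E\phi'=v^{-2}E\theta\phi(\theta)\le\|\phi(\theta)\|/v.$$
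So $K=v$, a linear $\phi$ is optimal, and all three stages are linear.

Conversely, the loss of a linear rule depends only on the mean and variance of $\theta$. It therefore obeys Proposition 1 with $v$ in place of $K$, and optimality requires $K=v$. The identity map then minimizes (1.1). Perturbing it by a smooth $\chi$ of compact support gives $E\theta\chi(\theta)=v^2E\chi'(\theta)$. Thus $v^2f'=-\theta f$ in the sense of distributions, and $f$ is normal. ∎

## 5. Conclusions and Discussions

The stock replaces much of the marketeer's memory, but not all of it. Under a uniform prior, a price that depends only on the date and the register loses at least $\ell^2T/12M^2$, by quantization error alone. Access to the stock reduces this term to the order of its cube root. Logarithmic loss still requires about $\frac12\log_2T$ bits, which is what it takes to record the last price to its statistical accuracy. In this sense the simplification proposed in [1] cannot be carried substantially further.

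The quantity $-x_t$ is a noisy gradient of $\frac12(p-\theta)^2$. Dual averaging [12], with equal weights and any regularizers fixed in advance, is therefore a one-state scheme. By Proposition 1 its regret on this strongly convex problem, averaged over the prior, is at least of order $T^{1/3}$. Separations in the other direction, favoring dual averaging over mirror descent, are discussed in [13]. The $t^{2/3}$ spreading and the parabolic density of Fact 4 also occur in deterministic transport with congestion [14].

Proposition 1 applies, at each true $\alpha$, to schemes designed without knowledge of the slope. Our constructions do use the slope, and for $M>1$ we have proved attainment only for the uniform prior.

Finally, the finite variance assumed for the noise in [1] would not suffice for the lower bound. Suppose that $\xi_t=\pm1$, $|\theta|<\frac12$ and $\nu=0$. The rule "post $X_t$ minus the nearest integer" then gives $p_t=\theta$ for all $t\ge1$.

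## Appendix 1. Information Inequalities

The joint densities used below are bounded and have finite second moments, so all the entropies are finite. The proof of (3.2) is a discrete version of the time reversal arguments of Nelson [15] and Föllmer [16].

**Lemma 1.** Inequalities (3.1) and (3.2) hold for $1\le t<T$.

*Proof.* Let $\hat\theta=E(\theta|X_t,m_t)$. Then $c_t=D_t+\|\hat\theta-p_t\|^2$ and $A_t=E(\hat\theta-p_t)X_t$. The Cauchy–Schwarz inequality gives (3.1).

Let $\bar u$ and $\bar\xi$ be the conditional means of $u_t$ and $\xi_t$ given $(\theta,X_{t+1})$. By the chain rule,
$$h_t+h(X_{t+1}|X_t,\theta)=h_{t+1}+h(X_t|X_{t+1},\theta).$$
The second term on the left is at least $h(\xi_t)=\frac12\ln2\pi e$. The second term on the right equals $h(u_t+\xi_t|X_{t+1},\theta)$, which is at most $\frac12\ln[2\pi e(1+c_t-\|\bar u+\bar\xi\|^2)]$. Using $\ln(1+x)\le x$, we get
$$\|\bar u+\bar\xi\|^2\le c_t+2(h_{t+1}-h_t).$$
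Also $\|\bar u\|^2\le c_t$. Averaging these two bounds,
$$c_t+h_{t+1}-h_t\ge\|\bar u+\tfrac12\bar\xi\|^2+\tfrac14\|\bar\xi\|^2.$$
Here $\|\bar\xi\|^2=I_{t+1}$, and $E(\bar u+\frac12\bar\xi)X_{t+1}=E(u_t+\frac12\xi_t)X_{t+1}=A_t+c_t+\frac12$. The Cauchy–Schwarz inequality gives (3.2). ∎

**Lemma 2.** Let $Y$ be jointly distributed with $\theta$, with $EY^2\le1$. Suppose that $Y$ has a density $\rho$ under the measure $dQ=f(\theta)^{-1/2}dP$. Then $\int\rho^2\ge K$.

*Proof.* The total mass $\int\sqrt f$ of $Q$ is finite because $\theta$ has finite variance. Let $\rho^*$ be the symmetric decreasing rearrangement of $\rho$. Inside the support of $f$, define $\phi$ by $\int_0^{\phi(\theta)}\rho^*=\int_0^\theta\sqrt f$. This map is odd, increasing and locally Lipschitz, and $\rho^*(\phi)\phi'=\sqrt f$ almost everywhere. Hence
$$E[1/\phi']=\int\rho^*(\phi)^2\phi'\,d\theta=\int\rho^2.$$

For $a>0$, we have $Q(|Y|\le a)\le\int_{-a}^a\rho^*=Q(|\phi(\theta)|\le a)$. By unimodality, $dP/dQ=\sqrt{f(\theta)}$ takes its largest values on the last event. Therefore $P(|Y|\le a)\le P(|\phi(\theta)|\le a)$, and $E\phi(\theta)^2\le1$.

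To obtain admissible maps, put $\phi_i(0)=0$ and $\phi_i'=\min(\phi',i)+1/i$, reading $\phi'=\infty$ outside the support. These maps are bi-Lipschitz, and on the support $|\phi_i|\le|\phi|+|\theta|/i$ and $1/\phi_i'\le1/\phi'+1/i$. Let $i\to\infty$ in (1.1). ∎

**Lemma 3.** Inequality (3.3) holds once $T$ exceeds a number depending only on $f$ and $\varepsilon$.

*Proof.* Otherwise there is a sequence of instances with $T\to\infty$ in which, dropping the subscript $t$,
$$Mr\,[D+\tfrac14(I+1/T)]\le K-\varepsilon.\tag{A.1}$$
Write $E(\theta|X,m)=a_m(X)$, and let $N_b$ be the $N(0,b)$ density. Let $Y$ be $X$ plus an independent $N(0,T)$ variable, so that $EY^2=r^2$. Along a subsequence, $(\theta,Y/r)$ converges in law to a pair $(\theta,Y_\infty)$ with $EY_\infty^2\le1$.

*Localization.* Fix compact intervals $\Theta_1,\dots,\Theta_l$ on which $f>0$, at mutual distances at least $2\eta>0$. Let $f_i=\sup_{\Theta_i}f$. For each $i$ and each real $y$, reweight $P$ by
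$$1_{\Theta_i}(\theta)N_T(y-X)/\rho_i,$$
where $\rho_i=\rho_i(y)$ is the normalizing constant. Under this law, let $D^{(i)}$ be the mean of $(\theta-a_m(X))^2$, and let $I^{(i)}$ be the mean Fisher information of $X$ given $\theta$. The reweighting adds $(y-X)/T$ to the logarithmic derivative. Integrating over $y$ therefore gives
$$\sum_i\int\rho_i\,(D^{(i)}+\tfrac14I^{(i)})\,dy\le D+\tfrac14(I+1/T).\tag{A.2}$$

*Entropies under the reweighted law.* Let $\mu$ be the mean of $\ln N_T(y-X)$ under this law, and put
$$Z_i=\int\!\!\int_{\Theta_i}N_T(y-x)\sum_{m=1}^MN_{D^{(i)}}(\theta-a_m(x))\,d\theta\,dx.$$
We have
$$h(\theta)\ge\ln(\rho_i/f_i)-\mu,$$
$$h(X|\theta)\ge\tfrac12\ln(2\pi e/I^{(i)}),$$
$$h(\theta,X)\le\ln Z_i-\mu+\tfrac12\ln(2\pi eD^{(i)}).$$
For the first, the density of $\theta$ on $\Theta_i$ is $f(\theta)E[N_T(y-X)|\theta]/\rho_i$; use $f\le f_i$ and Jensen's inequality for $x\ln x$. The second is Fact 3. The third is Gibbs' inequality, with the normalized integrand of $Z_i$ as comparison density, keeping only the term of the sum selected by the register. Since $h(\theta,X)=h(\theta)+h(X|\theta)$,
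$$D^{(i)}+\tfrac14I^{(i)}\ge\sqrt{D^{(i)}I^{(i)}}\ge\frac{\rho_i}{f_iZ_i}.\tag{A.3}$$

*Summation.* Fix $\delta>0$, and call $i$ good at $y$ if $D^{(i)}\le\delta$. A point $a_m(x)$ is at distance less than $\eta$ from at most one interval. By Chebyshev's inequality,
$$\sum_{i\text{ good}}Z_i\le M(1+l\delta/\eta^2).$$
Fix a continuous $\psi\ge0$ of compact support, and put $\Psi(y)=\psi(y/r)/(Mr)$. For good $i$, (A.3) gives
$$\rho_i(D^{(i)}+\tfrac14I^{(i)})\ge2\Psi\rho_if_i^{-1/2}-\Psi^2Z_i.$$
For the other $i$ this holds without the last term when $T$ is large, because $\sup\Psi\to0$. Put $W=\sum f_i^{-1/2}1_{\Theta_i}$. Sum over $i$, integrate over $y$, and use (A.1) and (A.2):
$$K-\varepsilon\ge2E[W(\theta)\psi(Y/r)]-(1+l\delta/\eta^2)\int\psi^2.$$

Pass to the limit along the subsequence, and let $\delta\to0$. Then refine the intervals so that $W(\theta)\to f(\theta)^{-1/2}$ in probability, which is possible because $f$ is continuous almost everywhere. By Fatou's lemma,
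$$K-\varepsilon\ge2\int\psi(Y_\infty)\,dQ-\int\psi^2.$$
Optimizing over multiples of $\psi$ gives $(\int\psi(Y_\infty)dQ)^2\le(K-\varepsilon)\int\psi^2$. By the Riesz representation theorem, $Y_\infty$ has a density $\rho$ under $Q$ with $\int\rho^2\le K-\varepsilon$. This contradicts Lemma 2. ∎

## Appendix 2. Loss in the Three Stages

Throughout, $n\to\infty$, and either $M=1$ or $f$ is uniform on $[-\ell/2,\ell/2]$. Constants may depend on $f,\phi,\nu,\varepsilon$, but not on $T$ or $M$. Write $z=M(\theta-q)$.

### First Stage

**Lemma 4.** For each $\varepsilon>0$ there is an $M$-state first stage such that:

(a) its loss is at most $(1+2\varepsilon)^2\ln T+O(\sqrt n)$, and $V_{t_*}=O(nM^2)$;

(b) the variables $z^2$ are uniformly integrable, and $P(z\ne z^*)\to0$ for a variable $z^*$ with density $f$.

*Proof.* For $M=1$, posting $q=0$ suffices. Otherwise divide $[-\ell/2,\ell/2]$ into $M$ equal cells, and let the register hold a cell midpoint.

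Put $t_0=\lceil1/\varepsilon\rceil$ and $t_{i+1}=\lceil(1+\varepsilon)t_i\rceil\le(1+2\varepsilon)t_i$, stopping at the first $t_J\ge n^{1/4}M^2$. Before $t_0$, post a fixed midpoint $q_0$. On $[t_i,t_{i+1})$, and for $i=J$ on $[t_J,t_*)$, post
$$p_t=q_i+X_t/t_i.$$
Within such an epoch,
$$u_{t+1}=(1-1/t_i)u_t-\xi_t/t_i.\tag{A.4}$$
At time $t=t_{i+1}$, let $p^-=q_i+X_t/t_i$ be the price under the old rule. Take for $q_{i+1}$ the midpoint nearest to $p^--X_t/t_{i+1}$.

The point being rounded lies between $q_i$ and $p^-$. If it is outside $[-\ell/2,\ell/2]$, projecting it on that interval moves the price toward $\theta$ without passing it. Rounding to a midpoint then moves the price by at most $\ell/2M$. So a change of epoch increases $|u_t|$ by at most $\ell/2M$.

In (A.4) we have $(t+1)(1-1/t_i)\le t$, and $(t+1)/t_i\le1+2\varepsilon$ when $i<J$. Each such step thus increases $t^2c_t$ by at most $(1+2\varepsilon)^2$. By induction, for $t_0\le t\le t_J$,
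$$t\|u_t\|\le O(1)+(1+2\varepsilon)\sqrt t+\frac\ell{2M}\sum_{t_i\le t}t_i=(1+2\varepsilon)\sqrt t+O(1+t/M).$$
In the last epoch, (A.4) gives
$$c_t\le e^{-2(t-t_J)/t_J}\,O(M^{-2})+1/t_J.$$
Summing the $c_t$ gives the loss in (a). Also
$$\|X_{t_*}\|\le\sum_{t<t_*}\|u_t\|+\sqrt{t_*}=O(\sqrt n\,M).$$

Since $t_*/t_J\asymp n^{1/4}$, the price $p^-=q_J+X_{t_*}/t_J$ satisfies $M\|p^--\theta\|\to0$. Let $q$ be the midpoint nearest to $p^-$, let $q^*$ be the midpoint nearest to $\theta$, and put $z^*=M(\theta-q^*)$. Then $z^*$ has density $f$, $P(q\ne q^*)\to0$, and $|z|\le\ell/2+2M|p^--\theta|$. This proves (b). ∎

### Second Stage

**Lemma 5.** The loss in the second stage is at most
$$n\big(j^2\pi^2E\phi(\theta)^2+\tfrac12E[1/\phi'(\theta)]+o(1)\big).$$
If $\nu>0$, then $V_{t^*}=O(n^{4/3}M^2)$.

*Proof.* Condition on $\theta$ and the first stage, and write $E'$ for the conditional mean. Put
$$w_t=X_t-\tau_t\phi(z)/M,\qquad d_t=(\tau_{t+1}-\tau_t)\phi(z)/M,\qquad U_t=E'w_t^2/\tau_t.$$
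By (4.2),
$$u_t=-\kappa_tw_t/\tau_t,\qquad w_{t+1}=(1-\kappa_t/\tau_t)w_t-d_t+\xi_t,\tag{A.5}$$
where $\kappa_t$ is the difference quotient of $G$ between $\phi(z)$ and $\phi(z)+Mw_t/\tau_t$. It lies in a fixed interval $[\kappa_-,\kappa_+]$ with $\kappa_->0$.

*A first bound.* Since $t_*/T\asymp n^{-5/2}$, in this stage
$$\min\tau_t=\tau_{t_*}\asymp n^{1/3}M^2,\qquad\max|\tau_{t+1}-\tau_t|=O(n^{-1/6}).$$
So eventually $\tau_t\ge\kappa_+$ and $\tau_{t+1}\ge\tau_t-\kappa_-/2$. Apply the convexity bound $((1-a)w-d)^2\le(1-a)w^2+d^2/a$, with $a=\kappa_t/\tau_t$, to (A.5). Dividing by $\tau_{t+1}$,
$$U_{t+1}\le\Big(1-\frac{\kappa_-}{2\tau_t}\Big)U_t+\frac{2d_t^2}{\kappa_-}+\frac2{\tau_t}.\tag{A.6}$$
As $E'u_t^2\le\kappa_+^2U_t/\tau_t$, summation gives, for $t_*\le s<s'\le t^*$,
$$U_{s'}+\sum_{s\le t<s'}E'u_t^2\le C\Big[U_s+n(1+z^2)\int_{s/T}^{s'/T}(\gamma'^2+1/\gamma)\Big].\tag{A.7}$$
By Lemma 4, $EU_{t_*}=O(n^{2/3})$, and hence $EU_{t^*}=O(n)$. When $\nu>0$ we have $\tau_{t^*}=\tau_{t_*}$, and the bound on $V_{t^*}$ follows.

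*The limit for fixed $z$.* Fix a point $z$ at which $\phi$ is differentiable. Put $\kappa=1/\phi'(z)$ and $H=T/n=n^2M^2$. The following estimates are uniform over starting values with $U_{t_*}\le n^{5/6}$, and for $s=t/T$ in compact subsets of $(0,1)$.

We have $\tau_t=H\gamma(s)$ and $\sqrt H\,d_t=\gamma'(s)\phi(z)+o(1)$. By (A.7), $U_t=O(n)$. Over any fixed fraction of the horizon, (A.6) damps initial values exponentially in $n$. Hence in fact $U_t=O(1)$. It follows that $E'(Mw_t/\tau_t)^2=O(n^{-2})$, so $\kappa_t\to\kappa$ in probability.

Fix a small $\delta>0$. Let $\bar w_t$ solve (A.5) with $\kappa$ in place of $\kappa_t$, starting from zero at time $\lfloor\delta T/2\rfloor$. It is Gaussian, and its mean and variance obey
$$\mu_{t+1}=(1-\kappa/\tau_t)\mu_t-d_t,\qquad v_{t+1}=(1-\kappa/\tau_t)^2v_t+1.$$
Thus $\mu_t^2+v_t=O(H)$. These recursions form weighted averages of past values of $-\tau_td_t/\kappa$ and of $(1+o(1))\tau_t/2\kappa$. Values older than any fixed fraction of $T$ receive vanishing weight. So, for $\delta\le s\le1-\delta$,
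$$\mu_t/\sqrt H=-\gamma(s)\gamma'(s)\phi(z)/\kappa+o(1),\qquad v_t/H=\gamma(s)/2\kappa+o(1).$$

The difference $\Delta_t=w_t-\bar w_t$ satisfies
$$\Delta_{t+1}=(1-\kappa_t/\tau_t)\Delta_t-(\kappa_t-\kappa)\bar w_t/\tau_t.$$
Since $E'\bar w_t^4=O(H^2)$, we have $E'(\kappa_t-\kappa)^2\bar w_t^2=o(H)$. Minkowski's inequality and the same damping give $E'\Delta_t^2=o(H)$ for $\delta\le s\le1-\delta$. On this range, therefore,
$$H\,E'u_t^2=\gamma'(s)^2\phi(z)^2+\frac\kappa{2\gamma(s)}+o(1).$$
By (A.7), the two remaining ends of the stage cost at most $C(1+z^2)\delta^{1/3}n+o(n)$. Sum over $t$, let $\delta\to0$, and use (4.1):
$$\frac1n\sum_{t_*\le t<t^*}E'u_t^2\to j^2\pi^2\phi(z)^2+\frac1{2\phi'(z)}.\tag{A.8}$$

*Integration.* The event $\{z=z^*,\ U_{t_*}\le n^{5/6}\}$ has probability tending to one. On it, use (A.8) and dominated convergence, with the bound $C(1+z^{*2})$ supplied by (A.7). Its complement contributes $o(n)$ to the loss, by (A.7), the uniform integrability of $z^2$, and $EU_{t_*}=o(n)$. ∎

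### Third Stage

**Lemma 6.** If $\nu>0$, the loss in the third stage, including $\nu V_T$, is at most $\ln T+O(n^{5/6})$.

*Proof.* Put $b=z/M$ and $Y_k=X_{T-k}/k$. Then $u_{T-k}=b-Y_k$, and
$$Y_k=Y_{t_*}+\sum_{i=k}^{t_*-1}\frac{b+\xi_{T-i-1}}i,\qquad X_T=b+\xi_{T-1}.$$
The noises contribute $\sum_k\sum_{i=k}^{t_*-1}i^{-2}=\sum_{i<t_*}1/i\le1+\ln T$ to $\sum c_t$. Since $\sum_{k\le t_*}(1+\ln(t_*/k))^2=O(t_*)$, all the other terms contribute
$$O(1+t_*Eb^2+V_{t^*}/t_*)=O(n^{5/6}),$$
by Lemmas 4 and 5. ∎
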